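\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{url}
\usepackage{enumerate}
\usepackage[ruled,section]{algorithm}
\usepackage{algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\adj}{\operatorname{adj}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\sn}[1]{\|#1\|_{\mathrm{sp}}}
\newcommand{\sO}{O^{\sim}}

\begin{document}
\title{A deterministic parallel algorithm for the integer determinant
at almost the cost of matrix multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a deterministic parallel algorithm for the determinant of an
arbitrary $n\times n$ integer matrix $A$. Let $\|A\|$ bound the absolute
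values of the entries, let $d=\lceil\log(n\|A\|)\rceil$, and let $\omega$
be the exponent of matrix multiplication. For every fixed $\varepsilon>0$,
the algorithm is a Boolean circuit with $n^{\omega+\varepsilon}d$ gates,
up to logarithmic factors, and {\em depth} $O(\log^2(nd))$. It thus has
both the exponent of the fastest randomized sequential algorithm and the
depth of the classical parallel ones. The main new tool is a circuit for
approximate inversion. If the singular values of a real matrix lie in
$[2^{-b},2^b]$, with $b\geq\log n$, we obtain its inverse within $2^{-b}$
with $n^{\omega+\varepsilon}b$ gates, up to logarithmic factors, in depth
$O(\log^2(nb))$.
\end{abstract}

\section{Introduction}
Let $A$ be an $n\times n$ integer matrix, $\|A\|$ the largest absolute
value of an entry, and $d\geq\log n$ an integer with $n\|A\|\leq 2^d$. The
determinant of $A$ can have about $nd$ bits, and Chinese remaindering
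finds it in $\sO(n^{\omega+1}d)$ bit operations. Here $\sO$ hides a power
of $\log(nd)$ and $\omega$ is the exponent of matrix multiplication in
characteristic zero\footnote{One has $\omega<2.372$ by \cite{ADVXXZ}, and
the preprint \cite{OpenAI} announces $\omega\leq 9/4$. We use no
particular value. When quoting earlier bounds we follow the custom of
writing $\omega$ for any feasible exponent.}. Two lines of research start
from this bound. One reduces the number of operations and the other
reduces the parallel time.

In the first line, Abbott, Bronstein and Mulders \cite{ABM} and Eberly,
Giesbrecht and Villard \cite{EGV} extract invariant factors of $A$ from
random linear systems, which they solve by Dixon's lifting \cite{Dixon}.
Dumas and Urba\'nska \cite{DU} organize these methods into a Monte Carlo
algorithm whose expected complexity on random dense matrices is
$O(n^3d^2\sqrt{\log n})$. For all matrices, Kaltofen and Villard \cite{KV}
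reach $\sO(n^{2.7}d)$, and the Las Vegas algorithm of Storjohann
\cite{Sto} reaches $\sO(n^\omega d)$; see \cite{BLS20} for the Smith form.
The same bound holds without randomization for unimodularity testing
\cite{PS} and for system solving \cite{BLS19}. A recent account of
deterministic methods is given by Reuter \cite{Reuter}. The determinant
algorithms based on invariant factors take greatest common divisors of
long integers, a task for which no circuits of polynomial size and
polylogarithmic depth are known.

In the second line, Csanky \cite{Csanky} computes the determinant in
$O(\log^2 n)$ parallel arithmetic steps. Berkowitz \cite{Berkowitz} and
Borodin, Cook and Pippenger \cite{BCP} remove the divisions, and the
latter obtain log-squared Boolean depth. The number of arithmetic
operations was lowered to $\sO(n^{\omega+1/2})$ by Preparata and Sarwate
\cite{PrS}, slightly further by Galil and Pan \cite{GP}, and to
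$\sO(n^\omega)$ with randomization by Kaltofen and Pan \cite{KP}. Over the
integers these counts are multiplied by the length $nd$ of the result.
Even the randomized circuits then have about $n^{\omega+1}d$ gates. We
know of no smaller published bound for polylogarithmic depth.

Recently Villard \cite{Villard} showed that $O(n^\omega)$ ring operations
suffice for the characteristic polynomial over any commutative ring. He
recalls Berkowitz's conjecture that such a size is compatible with depth
$O(\log^2n)$, and leaves the depth aside.

In this paper we join the two lines at the level of bit operations. In
section \ref{sec:complexity} we prove that, for every fixed
$\varepsilon>0$, the determinant of {\bf every} integer matrix is computed
by {\bf deterministic} Boolean circuits with
\[
\text{size } \sO\big(n^{\omega+\varepsilon}d\big)
\qquad\text{and}\qquad
\text{depth } O\big(\log^2(nd)\big).
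\]
Compared with the main theorem of \cite{DU}, the exponent $3$ drops to
$\omega+\varepsilon$, and there is neither an assumption on the input nor
a probability of error. Compared with \cite{Sto}, the exponent is
unchanged, no random bits are used and the depth is log-squared. Compared
with the parallel algorithms above, the size is smaller by a factor of at
least $n^{1-\varepsilon}$, up to logarithms.

Section \ref{sec:base} adapts Villard's compression to integer matrices
that are close to a cyclic shift, in the real or in the $2$-adic sense.
The difficulty is to bring an arbitrary matrix into this form, because its
condition number can be as large as $2^{\Omega(nd)}$. The usual parallel
method for approximate inversion is Newton's iteration \cite{PR}, and it
needs about $b$ consecutive steps at condition number $2^b$. In section
\ref{sec:inverse} we reduce this depth to $O(\log^2(nb))$, with a size
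softly linear in $b$, by running the compression backwards on real numbers
modulo $1$. Section \ref{sec:algorithm} uses this inversion to make $A$
well conditioned in a bounded number of steps. Section \ref{sec:further}
extends the result to exact system solving.

\section{Basic Procedures}\label{sec:base}
We first fix the model and the parameters. We then treat a special class
of matrices, and close the section by describing the earlier ideas that
lead from this class to the general case.

\subsection{Circuits and their cost}\label{sec:model}
Circuits have gates of fan-in two, and logarithms are in base two. The
spectral norm of a real matrix $X$ is $\sn{X}$, while $\|X\|$ remains the
largest absolute value of an entry.

Fix $\varepsilon>0$; all implied constants may depend on it. Choose
$\theta$ with $\omega<\theta\leq\omega+\varepsilon/2$, and a bilinear
scheme with rational coefficients that multiplies matrices of some order
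$n_0\geq2$ with at most $n_0^\theta$ products \cite[Ch.~15]{BCS}. Note
that $\theta>2$. Put $s=\lceil16/\varepsilon\rceil$, and let $K$ be the
least power of two with $K^s\geq n$ and $K\geq\max(56,12s)$. We border $A$
with an identity block up to order $K^s$. This changes $n$ by a bounded
factor and $d$ by a bounded amount, so from now on
\[
n=K^s,\qquad K^8\leq n^{\varepsilon/2},\qquad d\geq\log n,\qquad
\sn{A}\leq n\|A\|\leq2^d .
\]
The letters $N,m,\ell$ denote powers of $K$ not exceeding $n$. The letters
$b,\beta$ denote integers between $\log n$ and $(nd)^{O(1)}$.

A task {\em has cost $W$} if it is performed by a circuit of size $\sO(W)$
and depth $O(\log^2(nd))$. Costs add when any number of tasks run side by
side, and when a bounded number of tasks run one after the other.

\begin{lemma}\label{lem:arith}
\begin{enumerate}[(i)]
\item Two $t$-bit integers are added, compared or multiplied in size
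$\sO(t)$ and depth $O(\log t)$. Division with remainder and square root
take size $\sO(t)$ and depth $O(\log^2t)$. The product of $k$ such
integers takes size $\sO(kt)$ and depth $O(\log^2(kt))$.
\item Let $t\geq\log(2mL)$. Two $m\times m$ matrices over $\Z[x]$, of
degree less than $L$ and with $t$-bit coefficients, are multiplied in size
$\sO(m^\theta Lt)$ and depth $O(\log(mLt))$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is classical. It uses the multiplication circuit of \cite{SS},
Newton's iteration and a product tree; see \cite[Ch.~3]{Wegener}.

For (ii), Kronecker substitution leaves a product of integer matrices with
$O(Lt)$-bit entries. Pad their order to a power $n_0^k$. After clearing
denominators, the bilinear scheme computes $c$ times the product, for a
fixed integer $c\geq1$. When unrolled, it consists of $k$ layers of fixed
linear combinations, one layer of $O(m^\theta)$ integer products, and $k$
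more linear layers. We work modulo $2^w$ with $w=O(Lt)$ and keep numbers
in carry-save form, so each linear layer has bounded depth. The factor
$c^k$ is removed by multiplying with a precomputed approximation of
$c^{-k}$ and rounding.
\end{proof}

Real numbers are kept in binary fixed point. When a statement with
parameter $b$ takes a real matrix as input, its entries are supplied
within $2^{-cb}$, where the constant $c$ is as large as the procedure
requires. Our procedures are nested to a bounded depth, so $O(b)$ bits are
always enough. Sets of indices are stored as bit vectors. Selecting rows
or columns is a product by a $0/1$ matrix, built from prefix sums.

\subsection{Determinant of a near shift}\label{sec:shift}
Let $|\cdot|_v$ be the ordinary absolute value ($v=\infty$) or the
$2$-adic one ($v=2$). For a matrix put $|X|_v=\max_i\sum_j|X_{ij}|_v$;
this norm is submultiplicative in both cases. To compute $X$ {\em to
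precision $t$} is to compute it with an error of norm at most $2^{-t}$.
For $v=2$ all our numbers will be $2$-adic integers, represented by their
residues modulo a power of two.

Let $N\geq K$, let $C$ be the cyclic shift of order $N$, given by
$Ce_i=e_{(i+1)\bmod N}$, and let $\eta=2^{-14}N^{-3}$. Since $N$ is even,
$\det C=-1$. An integer matrix $M$ of order $N$ with $\sn{M}\leq2^b$ is a
{\em near shift} if
\[
|M/\lambda-C|_v\leq\eta .
\]
Here $\lambda=1$ when $v=2$. When $v=\infty$, $\lambda$ is a prescribed
power of two in $[1,2^b]$. In particular, $M$ is a $2$-adic near shift as
soon as $M\equiv C$ modulo $\mu=2^{14}N^4$.

\begin{theorem}\label{thm:shift}
The characteristic polynomial of a near shift, hence its determinant, is
computed at cost $K^2N^\theta b$.
\end{theorem}

The proof follows the scheme of \cite{Villard}, with digits in the role of
the homotopy variable used there. We first set up the notation and state a
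lemma. Put $\bar M=M/\lambda$. At {\em level} $\ell\in\{1,K,\dots,N\}$,
let $m=N/\ell$ and
\[
U=[\,e_0\ \ e_\ell\ \cdots\ e_{N-\ell}\,],\qquad
H_k=U^T\bar M^kU,\qquad \HH=(H_{i+j})_{0\leq i,j<\ell}.
\]
The {\em data} of the level are $H_0,\dots,H_{2\ell-1}$. Each
$\lambda^kH_k$ is an integer matrix with entries bounded by $2^{kb}$. The
matrix $H_k$ of level $K\ell$ is a principal submatrix of the matrix $H_k$
of level $\ell$.

We have $\HH=\mathcal L\mathcal R$, where $\mathcal L$ has block rows
$U^T\bar M^i$ and $\mathcal R$ has block columns $\bar M^jU$, for
$i,j<\ell$. If $\bar M$ is replaced by $C$, these two square matrices
become permutation matrices, and so does their product $\HH_C$. For
$k\leq2N$ we have $|\bar M^k-C^k|_v\leq(1+\eta)^k-1\leq4N\eta$. Hence
$|\HH-\HH_C|_v\leq4N^2\eta<1/2$. It follows that $\HH$ is invertible, over
the $2$-adic integers if $v=2$, and that
\begin{equation}\label{eq:hankel}
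|\HH|_v\leq2,\qquad|\HH^{-1}|_v\leq2,\qquad
|\HH^{-1}-\HH_C^{-1}|_v\leq8N^2\eta .
\end{equation}

\begin{lemma}\label{lem:hankel}
Let $t\geq\ell b$, and let $Y$ be an $N\times m$ matrix of fixed point
numbers with $O(t)$ bits (integers if $v=2$). From the data of level
$\ell$, the matrices $\HH^{-1}Y$ and $Y^T\HH^{-1}$ are computed to
precision $t$ at cost $m^\theta\ell t$.
\end{lemma}

We prove this lemma in appendix \ref{app:hankel}. Now let
$G_0,\dots,G_{\ell-1}$ be the blocks of $\HH^{-1}Y$, where $Y$ is the
block column formed by $H_\ell,\dots,H_{2\ell-1}$. Since
$Y=\mathcal L\bar M^\ell U$ and $\mathcal L$ is invertible,
\begin{equation}\label{eq:rec}
\bar M^\ell U=\sum_{j<\ell}\bar M^jUG_j .
\end{equation}
In the same way, the blocks $G'_j$ of
$[H_\ell\ \cdots\ H_{2\ell-1}]\HH^{-1}$ satisfy
$U^T\bar M^\ell=\sum_jG'_jU^T\bar M^j$. Put
$D=I-\sum_jG_jx^{\ell-j}$ and $D'=I-\sum_jG'_jx^{\ell-j}$. The two
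recurrences say that the power series
\begin{equation}\label{eq:poly}
(I-x\bar M)^{-1}UD\quad\text{and}\quad D'U^T(I-x\bar M)^{-1}
\quad\text{are polynomials of degree}<\ell .
\end{equation}

\begin{proof} {(Theorem \ref{thm:shift})}
The data of level $1$ are $I$ and $\bar M$. Suppose that the data of a
level $\ell<N$ are known exactly, and put $L=2K\ell$, a power of two. Let
$H=\sum_kH_kx^k$ and $\Gamma=I-D$. By \eqref{eq:poly}, $R=HD$ has degree
less than $\ell$, so it is obtained from $D$ and $H_0,\dots,H_{\ell-1}$.
As $\Gamma(0)=0$,
\begin{equation}\label{eq:extend}
H=RD^{-1},\qquad
D^{-1}\equiv\prod_{0\leq i<\log L}\big(I+\Gamma^{2^i}\big)\pmod{x^L}.
\end{equation}

We compute the $G_j$ to precision $t$ by lemma \ref{lem:hankel} and
evaluate \eqref{eq:extend} modulo $x^L$, rounding to precision $t$ after
each of the $O(\log L)$ products. Measure a polynomial matrix by the sum
of the norms of its coefficients. By \eqref{eq:hankel} we have
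$|G_j|_v\leq4$, so the matrices multiplied at step $i$ have norm at most
$(8N)^{2^i}$. While the error stays below $1$, that step increases our
bound on it by a factor of at most $4(8N)^{2^i}$. The final error on
$H\bmod x^L$ is therefore $N^{O(L)}2^{-t}$.

Since $b\geq\log N$, some $t=O(Lb)$ makes this error smaller than
$2^{-Lb-2}$. The integer matrices $\lambda^kH_k$, $k<L$, are then
recovered exactly: by rounding if $v=\infty$, and as symmetric residues if
$v=2$. Taking submatrices gives the data of level $K\ell$. This
transition costs $m^\theta L^2b=O(K^2N^\theta b)$, because $m\ell=N$ and
$\theta>2$.

After at most $s$ transitions we have $\ell=N$ and $m=1$. As $\mathcal R$
is invertible, \eqref{eq:rec} shows that $\bar M$ is similar to the
companion matrix of $x^N-\sum_jG_jx^j$. The characteristic polynomial of
$M$ is thus $x^N-\sum_j\lambda^{N-j}G_jx^j$. Its coefficients are integers
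bounded by $2^{N(b+1)}$, and lemma \ref{lem:hankel} with $t=O(Nb)$ yields
them at cost $N^2b$.
\end{proof}

\begin{corollary}\label{cor:mod}
If $q$ is a positive odd integer with $O(d)$ bits, then $\det A\bmod q$ is
computed at cost $K^2n^\theta d$.
\end{corollary}
\begin{proof}
Take $N=n$ and $M=A+q\big(q^{-1}(C-A)\bmod\mu\big)$. This matrix has
$O(d)$-bit entries, and is congruent to $A$ modulo $q$ and to $C$ modulo
$\mu$.
\end{proof}

\subsection{Clarkson, Kelner and Baur-Strassen ideas}
Suppose that the columns of an integer matrix $B$ are almost orthogonal
and have almost the same length $2^g$. Then $CB^TB$ is a real near shift,
and theorem \ref{thm:shift} gives $|\det B|$. Clarkson \cite{Clarkson}
makes the columns of an integer matrix well conditioned, one after the
other, by scalings and integer column operations whose effect on the
determinant is known. We shall do this for nearly all columns at once. For
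that we need approximate inverses of ill-conditioned matrices.

Kelner \cite{Kelner} solves a real system by passing from $A$ to $I+RA$,
with $R$ a large power of two. Up to scaling, this is a small real
perturbation which makes the matrix trivial modulo $R$. In the same way,
any real matrix can be scaled and rounded to a $2$-adic near shift $M$.

It remains to obtain all of $M^{-1}$ from the procedure for $\det M$. By
Baur and Strassen \cite{BS}, differentiating a determinant algorithm in
reverse order gives the adjugate; Villard \cite{VillardAdj} does so for a
Krylov method. However, the adjugate has about $N^3b$ bits, which is more
than we can write down. Our observation is that the reverse computation
can be carried out modulo $1$, with a precision that decreases as the
blocks grow.

\section{Computing with ill-conditioned matrices}\label{sec:inverse}
\subsection{On the multiples of the adjugate modulo 1}
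We prove the following two theorems. Two reals are {\em within $\delta$
modulo $1$} if their difference is at distance at most $\delta$ from $\Z$.

\begin{theorem}\label{thm:adj}
Let $M$ be a $2$-adic near shift of order $N$ with $\sn{M}\leq2^b$, and
let $\alpha\in[-1,1]$ be given within $2^{-8Nb}$. At cost $K^2N^\theta b$
one computes all entries of $\alpha\adj(M)$ within $2^{-b}$ modulo $1$.
\end{theorem}

\begin{theorem}\label{thm:inv}
Let $X$ be a real square matrix of order at most $N$ whose singular values
lie in $[2^{-b},2^b]$. From its entries within $2^{-8b-17}$, one computes
$X^{-1}$ within $2^{-b}$ in spectral norm at cost $K^2N^\theta b$.
\end{theorem}

With $N=n$ and $d=b$, theorem \ref{thm:inv} gives size
$\sO(n^{\omega+\varepsilon}b)$ and depth $O(\log^2(nb))$, as stated in the
abstract.

The proofs rest on two lemmas. We keep the notation of section
\ref{sec:shift}, with $v=2$ and $\bar M=M$. Let $E$ be a matrix of order
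$N$ with one entry equal to $1$ and all others zero. At level $\ell$ put
\[
F=\sum_{k\geq0}F_kx^k=U^T(I-xM)^{-1}E(I-xM)^{-1}U .
\]
Then $F_k=\sum_{i+j=k}U^TM^iEM^jU$ is the derivative of $H_{k+1}$ with
respect to $M$ in the direction $E$. It is an integer matrix, and
\begin{equation}\label{eq:Fsize}
\|F_k\|\leq(k+1)2^{kb}.
\end{equation}
For Laurent series $\Xi,\Psi$ with $m\times m$ coefficients, let
$\langle\Xi,\Psi\rangle$ be the constant term of $\tr(\Xi\Psi)$. A {\em
form of level $\ell$} is a sum $\Xi=\sum_{k=0}^{2\ell-2}\Xi_kx^{-k}$ with
$m\times m$ coefficients, so that
$\langle\Xi,F\rangle=\sum_k\tr(\Xi_kF_k)$. The algorithm computes only
forms, and these do not depend on $E$. The series $F$ serves in the proof.

\begin{lemma}\label{lem:start}
Let $\sum_{j\leq N}\chi_jx^j$ be the characteristic polynomial of $M$, and
let $(y_0,\dots,y_{N-1})$ be the first row of $\HH^{-1}$ at level $N$. The
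form $\xi$ with coefficients $\xi_k=-\sum_{i+j=k+1}y_i\chi_j$ satisfies
$\langle\xi,F\rangle=\tr(\adj(M)E)$ for every $E$.
\end{lemma}
\begin{proof}
By the Cayley-Hamilton theorem, $\sum_{j\leq N}\chi_jH_{i+j}=0$ for all
$i<N$, identically in $M$. Differentiate in the direction $E$ and denote
derivatives by a dot. As $\chi_N=1$,
\[
\sum_{j<N}H_{i+j}\dot\chi_j=-\sum_{j\leq N}\chi_j\dot H_{i+j}.
\]
Multiplying by $y_i$ and summing gives
$\dot\chi_0=-\sum_{i,j}y_i\chi_j\dot H_{i+j}$. Here $\dot H_0=0$ and
$\dot H_{k+1}=F_k$. Finally $\chi_0=\det M$ since $N$ is even, so
$\dot\chi_0=\tr(\adj(M)E)$.
\end{proof}

\begin{lemma}\label{lem:back}
At level $\ell$, let $[\,\cdot\,]$ keep the terms of a Laurent series whose
exponents lie in $\{2-2\ell,\dots,0\}$. For any Laurent polynomial $\Xi$
with $m\times m$ coefficients, the form
\[
\Xi'=\big[\,D\,[D^{-1}\Xi D'^{-1}]\,D'\,\big]
\]
satisfies $\langle\Xi',F\rangle=\langle\Xi,F\rangle$ for every $E$.
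\end{lemma}
\begin{proof}
By \eqref{eq:poly}, $D'FD$ is a polynomial of degree at most $2\ell-2$.
Put $\Theta=[D^{-1}\Xi D'^{-1}]$. The cyclic invariance of the trace gives
\[
\langle\Xi,F\rangle=\langle D^{-1}\Xi D'^{-1},D'FD\rangle
=\langle\Theta,D'FD\rangle=\langle D\Theta D',F\rangle .
\]
No exponent of $D\Theta D'$ is below $2-2\ell$. Its terms of positive
exponent contribute nothing, because $F$ is a power series.
\end{proof}

\begin{proof} {(Theorem \ref{thm:adj})}
For $\ell=N,N/K,\dots,1$ we construct a form $\Xi^{(\ell)}$ of level
$\ell$, with entries in $2^{-8\ell b}\Z\cap[0,1)$, such that for every $E$
\begin{equation}\label{eq:invariant}
\langle\Xi^{(\ell)},F\rangle\ \text{ and }\ \alpha\tr(\adj(M)E)\
\text{ are within }\ \Big(1+\log_K\frac N\ell\Big)2^{-2b}\
\text{ modulo }1 .
\end{equation}

At level $N$, put $t=8Nb$ and choose an integer $a$ with
$|\alpha-a2^{-t}|\leq2^{1-t}$. Theorem \ref{thm:shift} gives $\chi$ and the
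data of all levels, and lemma \ref{lem:hankel} gives $y$ modulo $2^t$. Set
$\Xi^{(N)}=2^{-t}(a\xi\bmod2^t)$. By lemma \ref{lem:start}, the integers
$\langle2^t\Xi^{(N)},F\rangle$ and $a\tr(\adj(M)E)$ are congruent modulo
$2^t$. The entries of $\adj(M)$ are bounded by $2^{Nb}$, so the error in
\eqref{eq:invariant} is at most $2^{1-7Nb}\leq2^{-2b}$.

Suppose that $\Xi^{(K\ell)}$ is known, and put $t=8K\ell b$. The series
$F$ of level $K\ell$ is a principal submatrix of the series $F$ of level
$\ell$. We therefore insert zero rows and columns in $\Xi^{(K\ell)}$,
which preserves $\langle\Xi^{(K\ell)},F\rangle$, and work at level $\ell$.
Apply lemma \ref{lem:back} to $\Xi=2^t\Xi^{(K\ell)}$, which has integer
coefficients. The series $D,D',D^{-1},D'^{-1}$ have $2$-adic integer
coefficients, so the whole computation can be done modulo $2^t$. Put
$\Psi=2^{-t}(\Xi'\bmod2^t)$. As $F$ has integer coefficients,
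\[
\langle\Psi,F\rangle-\langle\Xi^{(K\ell)},F\rangle\in\Z .
\]

We now regard the entries of $\Psi$ as {\em real} numbers, and let
$\Xi^{(\ell)}$ consist of their first $8\ell b$ bits after the point. The
form $\Psi$ has fewer than $2\ell m^2$ entries, and it involves only
$F_0,\dots,F_{2\ell-2}$. By \eqref{eq:Fsize} and $N\leq2^b$, the
truncation changes $\langle\Psi,F\rangle$ by at most
\[
2\ell m^2\cdot2\ell\,2^{(2\ell-2)b}\cdot2^{-8\ell b}
=4N^22^{-2b-6\ell b}\leq2^{-2b}.
\]
This proves \eqref{eq:invariant} at level $\ell$.

The step needs $D^{-1}$ and $D'^{-1}$ modulo $x^{2K\ell}$ and $2^t$, which
come from lemma \ref{lem:hankel} and \eqref{eq:extend}, and four more
products. Its cost is $m^\theta K\ell t=O(K^2N^\theta b)$, and there are
at most $s$ steps.

At level $1$ the form is a single matrix, and $F_0=E$. Since
$1+\log_KN\leq N\leq2^b$, statement \eqref{eq:invariant}, taken for all
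$E$, says that this matrix is the required output.
\end{proof}

\begin{proof} {(Theorem \ref{thm:inv})}
The case $N=1$ is a division. Otherwise border $X$ with an identity block
up to order $N$, and put $e=8b+17$. Choose an integer matrix
$M\equiv C\pmod\mu$ with $\|M-2^eX\|\leq\mu$. Then
\[
\sn{2^{-e}M-X}\leq N\mu2^{-e}\leq2^{-3b-3}.
\]
Hence $M$ is invertible, $\sn{2^eM^{-1}}\leq2^{b+1}$, and
$\sn{2^eM^{-1}-X^{-1}}\leq2^{-b-2}$.

Put $b'=e+2b+1$, so that $\sn{M}\leq2^{b'}$. Compute $\det M$ by theorem
\ref{thm:shift}, and apply theorem \ref{thm:adj} with parameter $b'$ and
$\alpha=1/\det M$. This gives the entries of $M^{-1}$ within $2^{-b'}$
modulo $1$. But $\|M^{-1}\|\leq2^{b+1-e}<1/4$, so the representatives in
$[-1/2,1/2)$ are within $2^{-b'}$ of the entries themselves. After
multiplication by $2^e$, this adds an error of spectral norm at most
$N2^{e-b'}\leq2^{-b-1}$.
\end{proof}

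\subsection{Triangular factors and long solutions}
We draw two consequences of theorem \ref{thm:inv}. The first is an
approximate inverse Cholesky factor. Its triangular shape matters because
it makes the determinant exactly computable.

\begin{lemma}\label{lem:chol}
Let $S$ be a real symmetric matrix of order at most $N$, with eigenvalues
in $[2^{-b},2^b]$. At cost $K^3N^\theta b$ one computes an upper triangular
matrix $T$ of fixed point numbers with $O(b)$ bits such that
$\sn{T^TST-I}\leq2^{-b}$.
\end{lemma}
\begin{proof}
We may border $S$ with an identity block, and keep the leading block of
$T$ at the end. For $N=1$ we take a reciprocal square root. Otherwise cut
$S$ into $K\times K$ blocks. Let $S_{<i}$ be the leading submatrix formed
by the first $i-1$ block rows and columns, and let $V_i$ be the part of
block column $i$ above the diagonal block $S_{ii}$. Let $T_0$ be the block
unit upper triangular matrix with $-S_{<i}^{-1}V_i$ above its $i$th
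diagonal block. Then
\[
T_0^TST_0=\diag(S_1,\dots,S_K),\qquad S_i=S_{ii}-V_i^TS_{<i}^{-1}V_i .
\]
Principal submatrices of $S$ and their Schur complements have eigenvalues
in $[2^{-b},2^b]$. In particular $\sn{T_0}\leq2^b$. Thus $K$ simultaneous
calls to theorem \ref{thm:inv} give $T_0$ and all $S_i$ within $2^{-cb}$,
for any desired constant $c$.

Treat the $S_i$ recursively and in parallel, with parameter $b+1$. The
resulting matrices $T_i$ satisfy $\sn{T_i}^2\leq2^{b+1}$. The matrix
$T_0\diag(T_1,\dots,T_K)$ satisfies the claim with error $2^{-b-1}$.
Replacing $T_0$ by a triangular approximation within $2^{-4b-4}$ adds at
most $2^{-b-1}$. The recursion has at most $s$ layers above the scalars,
and layer $j$ costs $K^{j+1}\cdot K^2(N/K^j)^\theta b\leq K^3N^\theta b$.
\end{proof}

The second consequence is a real version of Storjohann's high-order
lifting \cite{Sto}.

\begin{lemma}\label{lem:lift}
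Let $G$ be a square integer matrix of order at most $n$, with singular
values in $[2^{-\beta},2^\beta]$. Let $Y$ be an integer matrix with $m$
columns and $\|Y\|\leq2^\beta$, and let $n/m\leq L\leq n^{O(1)}$. The
entries of $G^{-1}Y$ are computed within $2^{-L\beta}$ at cost
$(K^2+mL/n)\,n^\theta\beta$.
\end{lemma}
\begin{proof}
Compute $G^{-1}$ to $O(\beta)$ bits, once, by theorem \ref{thm:inv}. Write
$V\equiv V'$ when $G^{-1}(V-V')$ is an integer matrix. For an integer
matrix $V$ with $O(\beta)$-bit entries, let $\rho(V)=V-GQ$, where $Q$ is an
integer matrix with $\|G^{-1}V-Q\|\leq1$. This takes two products, and
\[
\rho(V)\equiv V,\qquad\|G^{-1}\rho(V)\|\leq1,\qquad
\|\rho(V)\|\leq n2^\beta .
\]
Put $z=2^\beta$, $R_0=zI$ and $Y_0=Y$. For $i=0,\dots,\lceil\log L\rceil$
compute
\[
Y_{k+2^i}=\rho(R_iY_k)\quad(0\leq k<2^i),\qquad R_{i+1}=\rho(R_i^2).
\]
By induction $R_i\equiv z^{2^i}I$ and $Y_k\equiv z^kY$. Each round consists
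of $O(mL/n)$ products of order $n$, in a bounded number of parallel
batches.

The matrices $V_k=G^{-1}(zY_k-Y_{k+1})$ have integer entries with
$O(\beta)$ bits, so they are obtained exactly by rounding. Finally
\[
G^{-1}Y=\sum_{k<L}z^{-k-1}V_k+z^{-L}G^{-1}Y_L ,
\]
and the entries of the last term are bounded by $z^{-L}$. Each bit
position is shared by a bounded number of terms of the sum, so the sum
takes a bounded number of long additions per entry.
\end{proof}

\subsection{Removing the nearly dependent columns}
If a Gram matrix has few small eigenvalues, we remove all of them by
deleting a small part of the indices. We sample indices by their ridge
leverage scores \cite{AM}, estimate the error by a second moment as in
\cite{DKM}, and search a pairwise independent sample space as in
\cite{Luby}.

\begin{lemma}\label{lem:select}
Let $S$ be a real positive semidefinite matrix of order $m$ with
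$\sn{S}\leq2^b$ and with at most $m/K^4$ eigenvalues below $2^{-b}$. At
cost $K^4m^\theta b$ one finds a set $J$ of $m-\lfloor m/K\rfloor$ indices
such that all eigenvalues of the principal submatrix $S_{JJ}$ are at least
$2^{-(s+1)b}$.
\end{lemma}
\begin{proof}
We proceed in rounds. Before a round, at most $k$ eigenvalues of $S_{JJ}$
are below a threshold $\tau$. Initially $J$ contains all indices,
$k=m/K^4$ and $\tau=2^{-b}$. While $k\geq1$, a round deletes at most
$12m/K^2$ indices and replaces $(k,\tau)$ by $(k/K,\tau/m)$. After at most
$s$ rounds we have $k<1$ and $\tau\geq2^{-(s+1)b}$, and at most
$12sm/K^2\leq m/K$ indices are gone. We then delete further indices to
reach the stated size, which cannot lower the least eigenvalue.

We now describe a round. Put $\tau'=\tau/m$ and
$\Pi=(I+S_{JJ}/\tau')^{-1}$, which theorem \ref{thm:inv} approximates at
cost $K^2m^\theta b$. All eigenvalues of $\Pi$ lie in $(0,1]$, and at most
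$k$ of them exceed $1/m$. Thus $\tr\Pi\leq k+1\leq2k$. For $i\in J$ choose
a positive integer $w_i$ with
\[
m\Pi_{ii}/k\leq w_i\leq m\Pi_{ii}/k+2,\qquad\text{so that}\qquad
\sum_iw_i\leq4m .
\]
Let $q$ be a prime in $[K^2,2K^2]$ and $e$ the least integer with
$q^e\geq4m$. Assign $w_i$ points of $\F_q^e$ to each index $i$, all these
points being distinct.

A {\em seed} is an affine map $\F_q^e\to\F_q$. There are
$q^{e+1}\leq16mK^4$ seeds. For a given seed, let $n_i$ be the number of
points of index $i$ at which it vanishes, and put
\[
u_i=1-\frac{qn_i}{w_i},\qquad\Phi=\Pi^{1/2}\diag(u)\Pi^{1/2},\qquad
\varphi=\tr\Phi^2=\sum_{i,j}u_iu_j\Pi_{ij}^2 .
\]
The values of a uniform seed at distinct points are uniform and pairwise
independent. Hence $\mathbf E(u_iu_j)=0$ for $i\neq j$, and
$\mathbf E(u_i^2)\leq q/w_i$. Consequently
\[
\mathbf E(\varphi)\leq q\sum_i\frac{\Pi_{ii}^2}{w_i}
\leq\frac{qk}m\tr\Pi\leq\frac{2qk^2}m,\qquad
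\mathbf E\Big(\sum_in_i\Big)\leq\frac{4m}q .
\]
By Markov's inequality, some seed has $\varphi\leq6qk^2/m$ and
$\sum_in_i\leq12m/q$.

For all seeds at once, we compute the $n_i$ exactly and $\varphi$ within
$qk^2/(2m)$. The $n_i$ come from the product of two incidence matrices, of
indices with points and of points with seeds. The values of $\varphi$ come
from the product of $(\Pi_{ij}^2)$ by the matrix of all vectors $u$. In
all, this takes $O(K^4)$ products of order $m$ on numbers of $O(\log n)$
bits. We thus find a seed with $\varphi\leq7qk^2/m$ and
$\sum_in_i\leq12m/K^2$. The new index set is $J'=\{i\in J:n_i=0\}$.

Suppose that $S_{J'J'}$ has $r$ eigenvalues below $\tau'$. Then there is
an $r$-dimensional space of vectors $x\in\mathbb R^J$, supported on $J'$,
with $x^TS_{JJ}x\leq\tau'x^Tx$. Put $y=\Pi^{-1/2}x$. Since $u_i=1$ on $J'$,
\[
y^T\Phi y=x^Tx,\qquad y^Ty=x^Tx+x^TS_{JJ}x/\tau'\leq2x^Tx .
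\]
So the symmetric matrix $\Phi$ has $r$ eigenvalues that are at least
$1/2$. Using $k\leq m/K^4$ and $K\geq56$, we get
$r\leq4\varphi\leq28qk^2/m\leq56k/K^2\leq k/K$.
\end{proof}

\section{Parallel Algorithm}\label{sec:algorithm}
We now assemble the procedures of sections \ref{sec:base} and
\ref{sec:inverse}. A nonzero integer determinant is at least $1$ in
absolute value, so only a few singular values can be very small. High
precision is therefore needed for a few columns only. In outline, the
algorithm does the following.
\begin{enumerate}
\item Start from $B=A$, with all columns untreated.
\item Select all but a fraction $1/K$ of the untreated columns. Replace
them by integer combinations that are well separated from each other and
from the treated columns. Record the factor by which $|\det B|$ is
multiplied.
\item Repeat with $K$ times fewer columns and about $K$ times more digits,
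until $B$ is well conditioned.
\item Turn $B^TB$ into a real near shift and deduce $|\det A|$.
\item Read the sign from one modular determinant.
\end{enumerate}
The details are in algorithm \ref{alg:det}. There $q_i$ is the least power
of the $i$th odd prime that exceeds $2^d$. The constants $q_1,\dots,q_n$
have $O(d)$ bits.

\begin{algorithm}\caption{Parallel Determinant Algorithm}\label{alg:det}
\begin{algorithmic}[1]
\REQUIRE An integer matrix $A$ of order $n=K^s$, with $n\|A\|\leq2^d$.
\ENSURE $\det A$.
\smallskip
\STATE $B=A$; $\kappa=1$; $\beta=d$;
\FOR{$m=n,n/K,\dots,1$}
\STATE Compute $P$, $|\det P|$ and $BP$; \hfill //see Lem.~\ref{lem:step}
\STATE $B=BP$; $\kappa=\kappa\,|\det P|$; $\beta=\beta+\log n+3$;
\STATE\label{st:size} {\bf if} $\|B\|>2^\beta$ {\bf then} Return $0$;
\ENDFOR
\STATE Compute $T$ for $S=B^TB$ and $b=2\beta+4\log n+14$;
\hfill //see Lem.~\ref{lem:chol}
\STATE $T'=2^gT$, where $g\geq b$ is the number of bits of $T$ after the
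point;
\STATE $M=C\,(BT')^T(BT')$; $\lambda=2^{2g}$;
\STATE\label{st:near} {\bf if} $|M/\lambda-C|_\infty>2^{-14}n^{-3}$
{\bf then} Return $0$;
\STATE $\delta=\sqrt{-\det M}\,/\,(\kappa\,|\det T'|)$;
\hfill //see Thm.~\ref{thm:shift}
\STATE Let $q$ be the first of $q_1,\dots,q_n$ that does not divide
$\delta$;
\STATE {\bf if} $\det A\equiv\delta\pmod q$ {\bf then} Return $\delta$
{\bf else} Return $-\delta$; \hfill //see Cor.~\ref{cor:mod}
\end{algorithmic}
\end{algorithm}

\subsection{Conditioning: choice of the columns and of the precision}
An integer matrix $B$ of order $n$ is {\em $(m,\beta)$-reduced} if
$\sn{B}\leq2^\beta$ and the singular values of the matrix formed by its
first $n-m$ columns are at least $2^{-\beta}$. In this definition we also
allow $m=0$. The input $A$ is $(n,d)$-reduced.

\begin{lemma}\label{lem:step}
Let $B$ be nonsingular and $(m,\beta)$-reduced, with $m\geq1$, and put
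$b=2K^4\beta n/m$. At cost $K^8n^\theta\beta$ one computes a nonsingular
integer matrix $P$, together with $|\det P|$ and $BP$, such that $BP$ is
$(\lfloor m/K\rfloor,\beta+\log n+3)$-reduced. The entries of $P$ have
$O(b)$ bits, and at most $m$ of its columns are not unit vectors.
\end{lemma}
\begin{proof}
Write $B=[B_1\ B_2]$, where $B_2$ has $m$ columns, and put
\[
G=B_1^TB_1,\qquad Y=G^{-1}B_1^TB_2,\qquad Z=B_2-B_1Y,
\]
\[
S=Z^TZ=B_2^TB_2-(B_2^TB_1)Y .
\]
If $m=n$, the terms involving $B_1$ are absent. The matrix $Z$ is the
projection of $B_2$ on the orthogonal complement of the columns of $B_1$,
so $\sn{Z}\leq2^\beta$. The eigenvalues of $G$ and $S$ are at most
$2^{2\beta}$. If $k$ eigenvalues of $S$ are below $2^{-b}$, then
\[
1\leq(\det B)^2=\det G\cdot\det S\leq2^{2\beta n-kb},
\]
so $k\leq m/K^4$. Lemma \ref{lem:select} therefore gives a set $J$. We use
the subscript $J$ for the corresponding columns of $B_2$, $Y$ and $Z$.
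Lemma \ref{lem:chol}, applied to $S_{JJ}$ with parameter $(s+1)b$, gives an
upper triangular $T$ such that the singular values of $Z_JT$ lie in
$[3/4,5/4]$.

Round the entries of $4n2^\beta T$ to the nearest integers, and call the
result $T'$. The rounding error has spectral norm at most $n$, so the
singular values of $Z_JT'$ lie in $[2n2^\beta,6n2^\beta]$. In particular
$T'$ is nonsingular. Choose an integer matrix $Y'$ such that
$\Delta=Y_JT'-Y'$ satisfies $\|\Delta\|\leq1$, and form the integer matrix
\[
W=B_{2,J}T'-B_1Y'=Z_JT'+B_1\Delta .
\]
We let $BP$ consist of $B_1$, then $W$, then the $\lfloor m/K\rfloor$
remaining columns of $B_2$. Up to a permutation of its rows, $P$ is upper
triangular, and $|\det P|=|\det T'|$.

As $\sn{\Delta}\leq n$, we have $\sn{W}\leq7n2^\beta$ and
$\sn{BP}\leq8n2^\beta$. For the lower bound, consider
\[
z=B_1x+Wy=B_1(x+\Delta y)+Z_JT'y .
\]
The two terms on the right are orthogonal. In Euclidean length this gives
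$|x+\Delta y|\leq2^\beta|z|$ and $|y|\leq|z|/(2n)$. Hence
\[
|x|+|y|\leq|x+\Delta y|+(n+1)|y|\leq2^{\beta+1}|z| .
\]
The singular values of $[B_1\ W]$ are thus at least $2^{-\beta-1}$, and
$BP$ is reduced as claimed.

It remains to count. The matrix $Z$ is never formed. Lemma \ref{lem:lift},
with parameter $2\beta$ and $L=O(K^4n/m)$, gives $Y$ to $O(b)$ bits at cost
$K^4n^\theta\beta$. The matrices $S$ and $Y'$ take $O(n/m)$ products of
order $m$ on $O(b)$-bit numbers, and
$(n/m)m^\theta b\leq2K^4n^\theta\beta$. Lemmas \ref{lem:select} and
\ref{lem:chol} cost $K^4m^\theta b\leq2K^8n^\theta\beta$. To compute $W$
exactly, we cut the entries of $T'$ and $Y'$ into pieces of $\beta$ bits.
This turns their columns into $O(mb/\beta)=O(K^4n)$ columns of short
integers, so the product costs $K^4n^\theta\beta$. Lastly, $\det T'$ is a
product of at most $m$ integers of $O(b)$ bits.
\end{proof}

\subsection{Correctness and complexity}\label{sec:complexity}
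All word lengths in the circuit are fixed in advance by the bounds proved
for nonsingular inputs. If $A$ is singular, the hypotheses of our lemmas
may fail. Their circuits then still output some integer matrices $P$ and
$T'$ of the prescribed shape and word length, and the products $BP$ and
$M$ are still computed exactly.

\begin{theorem}\label{thm:correct}
Algorithm \ref{alg:det} returns $\det A$ for every admissible input,
whether singular or not.
\end{theorem}
\begin{proof}
Let $A$ be nonsingular. By lemma \ref{lem:step} and induction, the
algorithm does not stop in line \ref{st:size}. After the loop, $B$ is
$(0,\beta)$-reduced and $|\det B|=\kappa|\det A|$. The eigenvalues of
$B^TB$ lie in $[2^{-2\beta},2^{2\beta}]$, so lemma \ref{lem:chol} applies
and
\[
|M/\lambda-C|_\infty=|T^TB^TBT-I|_\infty\leq\sqrt n\,2^{-b}
\leq2^{-14}n^{-3}.
\]
Thus the algorithm passes line \ref{st:near}, and $M$ is a real near shift
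with $\sn{M}\leq2^{2g+1}$. Since $\det M=-(\kappa\det T'\det A)^2$, we get
$\delta=|\det A|$.

The $q_i$ are pairwise coprime, and their product exceeds
$2^{nd}\geq\delta$. So one of them, $q$, does not divide $\delta$. As $q$
is odd, $\delta\not\equiv-\delta\pmod q$, and the last line chooses the
right sign.

Let $A$ be singular. If the algorithm stops in line \ref{st:size}, its
answer is correct. Otherwise each new $B$ fits in its word length, so the
final $B$ is exactly $A$ times an integer matrix. Then $M$ is singular. A
matrix at distance less than $1$ from $C$ in the norm $|\cdot|_\infty$ is
invertible, so line \ref{st:near} returns $0$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Fix $\varepsilon>0$. For all integers $n\geq2$ and $d\geq\log n$ there is
a deterministic Boolean circuit of fan-in two, with
\[
\text{size }\ \sO\big(n^{\omega+\varepsilon}d\big)\qquad\text{and}\qquad
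\text{depth }\ O\big(\log^2(nd)\big),
\]
that computes the determinant of every $n\times n$ integer matrix $A$ with
$n\|A\|\leq2^d$. The implied constants depend only on $\varepsilon$, and
the circuit can be constructed in time polynomial in $n$ and $d$.
\end{theorem}
\begin{proof}
We pad $A$ as in section \ref{sec:model} and run algorithm \ref{alg:det}.
The loop has $s+1$ passes, so $\beta\leq d+(s+1)(\log n+3)=O(d)$
throughout. By lemma \ref{lem:step}, each pass costs $K^8n^\theta d$.

After the loop, $b$ and $g$ are $O(d)$. Hence $T$ costs $K^3n^\theta d$,
while $M$, $\det M$ and $\det A\bmod q$ cost $K^2n^\theta d$. The integers
$\kappa$, $\det T'$ and $\det M$ have $O(K^4nd)$ bits, so $\delta$ costs
$K^4nd$. The $n$ trial divisions run side by side and cost $n^2d$. An
early return is implemented by a flag that sets the output to zero.

A bounded number of these tasks follow one another, so the depth is
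$O(\log^2(nd))$. The size is $\sO(K^8n^\theta d)$, and
$K^8n^\theta\leq n^{\omega+\varepsilon}$. The wiring depends only on $n$,
$d$ and $\varepsilon$. The built-in constants are small primes, their
powers and approximate reciprocals, all computable in polynomial time.
\end{proof}

\section{Exact Solution of Linear Systems}\label{sec:further}
The algorithms of \cite{ABM,EGV,DU} obtain the determinant from rational
solutions of linear systems. Here the order can be reversed. The
determinant supplies a common denominator, so rational reconstruction is
not needed.

\begin{corollary}
Let $A$ be as in theorem \ref{thm:main} and nonsingular, and let $y$ be an
integer vector with $\|y\|\leq2^d$. The integer vector $\det(A)A^{-1}y$ is
computed within the size and depth bounds of that theorem.
\end{corollary}
\begin{proof}
Algorithm \ref{alg:det} produces $B=AP_0\cdots P_s$, so
\[
A^{-1}y=P_0\cdots P_s\,x,\qquad x=(B^TB)^{-1}B^Ty .
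\]
The matrix $\det(A)P_0\cdots P_s$ has norm $2^{O(K^4nd)}$. It therefore
suffices to know $x$ to $O(K^4nd)$ bits, apply the factors exactly and
round. Lemma \ref{lem:lift}, with parameter $3\beta$, $m=1$ and
$L=O(K^4n)$, gives $x$ at cost $K^4n^\theta d$.

Consider one factor $P_j$, with $m$ and $b$ as in lemma \ref{lem:step}.
Apart from unit vectors, it has at most $m$ columns, with $O(b)$-bit
entries. The entries of the current vector have $O(mb)$ bits, and we cut
each of them into $O(m)$ pieces of $b$ bits. Applying $P_j$ then takes
$O(n/m)$ products of order $m$, at total cost $K^4n^\theta d$.
\end{proof}

\section{Conclusions}
For every fixed $\varepsilon>0$, the determinant of any integer matrix has
deterministic circuits of size $\sO(n^{\omega+\varepsilon}d)$ and depth
$O(\log^2(nd))$. The number of invariant factors, which governs the
complexity in \cite{DU}, plays no part in these bounds. Its role is taken
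by the number of small singular values, which integrality bounds for every
nonsingular input.

The result is asymptotic. The constants grow quickly as $\varepsilon$
decreases, and we have not implemented the algorithm. We do not know
whether the overhead $K^8$ above a given multiplication scheme can be made
polylogarithmic at the same depth. Our column operations change both the
characteristic polynomial and the Smith form, so the method does not give
these for an arbitrary matrix.

\appendix
\section{Block Hankel matrices close to a permutation}\label{app:hankel}
This appendix proves lemma \ref{lem:hankel}. The method is Newton's
iteration on displacement generators, due to Pan \cite[Ch.~6]{Pan}. A note
in \cite{Villard} reports an independent variant of the ring algorithm,
communicated by M.~Giesbrecht, which also refines generators in this way.
We give the error analysis for both absolute values at once, and write
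$|\cdot|$ for $|\cdot|_v$.

\begin{proof} {(Lemma \ref{lem:hankel})}
Let $Z_1$ be the cyclic down shift and $Z_0$ the nilpotent down shift on
$\ell$ blocks of size $m$. Let $\Omega$ be the last block column of the
identity. Since $\HH$ is block Hankel, $\Delta=\HH Z_1-Z_0^T\HH$ vanishes
outside its last block row and last block column. Hence $\Delta=PQ$, where
\[
P=[\,\Omega\ \ \Delta\Omega\,],\qquad
Q=\begin{bmatrix}\Omega^T\Delta(I-\Omega\Omega^T)\\ \Omega^T\end{bmatrix}
\]
have $2m$ columns and $2m$ rows respectively. By \eqref{eq:hankel} we have
$|\Delta|\leq4$, $|P|\leq5$ and $|Q|\leq4$.

Put $X=\HH^{-1}$. Then $Z_1X-XZ_0^T=(XP)(QX)$. We iterate this identity
and use $Z_0^\ell=0$ to obtain
\[
X=\mathcal X(XP,QX),\qquad\text{where}\qquad
\mathcal X(P',Q')=\sum_{i<\ell}Z_1^{-i-1}P'Q'(Z_0^T)^i .
\]
The matrix $\mathcal X(P',Q')$ is never formed. To apply it to a matrix
$V$ with at most $2m$ columns, we compute the blocks
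\[
W_i=\sum_{j<\ell-i}Q'_jV_{j+i},\qquad
\big(\mathcal X(P',Q')V\big)_k=\sum_{i<\ell}P'_{(k+i+1)\bmod\ell}W_i .
\]
These two correlations are products of polynomial matrices of order $O(m)$
and degree $O(\ell)$. Products from the other side, and products by $\HH$,
are computed in the same way.

Suppose that $|P'-XP|\leq e$ and $|Q'-QX|\leq e$, with $e\leq1$, and put
$X'=\mathcal X(P',Q')$. As $|XP|\leq10$ and $|QX|\leq8$, we have
$|X'-X|\leq19Ne$. One step of the iteration is
\[
P''=P'+X'(P-\HH P'),\qquad Q''=Q'+(Q-Q'\HH)X' .
\]
It satisfies
\[
P''-XP=(X-X')\HH(P'-XP),\qquad Q''-QX=(Q'-QX)\HH(X-X'),
\]
so both new errors are at most $38Ne^2$.

We start from $P'=\HH_C^{-1}P$ and $Q'=Q\HH_C^{-1}$. By \eqref{eq:hankel},
the initial error is $e_0\leq40N^2\eta$, so $38Ne_0<1/10$. After each step
we round with an error of at most $\delta/(38N)$, where
$\delta\leq1/100$. If $e_k$ is the error after $k$ steps, the numbers
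$f_k=38Ne_k$ satisfy $f_{k+1}\leq f_k^2+\delta$. By induction,
\[
f_k\leq10^{-2^k}+2\delta .
\]
For $v=2$ all iterates are integer matrices, and rounding means reduction
modulo a power of two.

The norms of $Y$ and $Y^T$ are at most $2^{O(t)}$, and $t\geq\log N$. We
may therefore take $\log(1/\delta)=O(t)$ and stop after $O(\log t)$ steps,
so that $X'Y$ and $Y^TX'$ have the required precision. All numbers have
$O(t)$ bits. By lemma \ref{lem:arith}, each step has size
$\sO(m^\theta\ell t)$ and depth $O(\log(nd))$, which gives the stated
cost.
\end{proof}

\end{document}
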